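\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\lmax}{l_{\max}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Trapping and pinning at the singularities of atomic structure-feature mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant descriptors of an atomic environment have singular points, where every model built on them predicts zero force along some deformation. If the singularity is due to symmetry, that deformation remains inaccessible for the whole of a relaxation. We ask whether the same can happen at the \emph{degenerate} singularities, which symmetry does not explain. We consider $N$ identical neighbors of a fixed central atom, and an analytic radial basis that resolves $N$ distances. For an angular cutoff $\lmax\ge N-1$, we prove that successive relaxations under power-spectrum models connect any two structures that can be deformed into each other at constant symmetry. Locally it suffices that at most $\lmax$ neighbors share a distance from the center. This bound is sharp, and raising the correlation order does not improve it. For $\lmax\ge N-1$ and almost every polynomial model of high enough degree, every nonconstant relaxation, or Newtonian trajectory started at rest, meets the degenerate singularities only at isolated times. Equilibria behave differently. An open set of power-spectrum models has a minimum pinned at a degenerate singularity, whereas with converged bispectrum features almost no model has an equilibrium at one.
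\end{abstract}

\section*{Keywords}
Atomistic machine learning, structural descriptors, controllability, balanced configurations

\section*{Plain language summary}
A machine-learning potential sees a structure through a list of descriptors, and for some structures the list does not respond to a small deformation. One might fear that a simulation could be caught among such structures, as if it had to respect a symmetry that is not there. For a single atomic environment we show that a widely used family of descriptors does not force this, provided that its resolution is high enough. The simplest descriptors in the family can still lock a bond angle of an equilibrium structure at an artificial value. Descriptors of the next order, when fully resolved, almost never do.

\section*{Introduction}

Many machine-learning potentials describe the environment of an atom by the $\nu$-point correlations of its neighbor density \cite{musil}, most often the power spectrum ($\nu=2$) or the bispectrum ($\nu=3$) \cite{soap}. Neither determines every environment \cite{incomplete}. Pozdnyakov, Zhang, Ortner, Cs\'anyi and Ceriotti \cite{source} examined the local form of this failure and distinguished two kinds of points at which the Jacobian of the features loses rank. Symmetric singularities are shared by all smooth invariant functions. Degenerate singularities are artifacts of the descriptor, and they occur for both $\nu=2$ and $\nu=3$. Related work has located manifolds of nearly constant features \cite{quasi}, found further degeneracies \cite{domina,reconstruct}, and designed complete descriptors \cite{nigam,dym}.

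At either kind of singularity, every model predicts zero force in certain directions. A symmetric singularity has two further properties. It \emph{traps} trajectories, since a symmetric structure stays symmetric as it relaxes. It also \emph{pins} equilibria, since a symmetric nondegenerate minimum stays symmetric when the model is perturbed. Here we ask whether degenerate singularities share these properties. If they trapped trajectories, the choice of descriptor would impose a false conservation law that no amount of training could remove. The rank of the Jacobian does not decide the matter, because a direction that is invisible at first may become visible after a motion in other directions.

We answer the question for one environment with its central atom held fixed, which is the setting of Ref.~\cite{source}. If the power spectrum has sufficient radial resolution and $\lmax\ge N-1$, its forces conserve nothing except symmetry (Theorem~\ref{thm:reach}). Under the same assumptions, the moving trajectories of a generic polynomial model of high degree leave the degenerate singularities immediately (Theorem~\ref{thm:single}). Pinning does occur for the power spectrum (Proposition~\ref{prop:pin}), but not for generic models built on a converged bispectrum (Theorem~\ref{thm:nopin}). Finally, too small an angular basis creates traps at every correlation order (Proposition~\ref{prop:trap}).

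The closest earlier results come from other fields. Leech \cite{leech} classified the point sets on the sphere that are in equilibrium under every pair force, and all of them owe this property to symmetry. In our terms, his theorem concerns environments whose angles cannot change at all, and we use it for that case. Cohn, Elkies, Kumar and Sch\"urmann \cite{ceks} showed that it fails in high dimension. Agrachev and Letrouit \cite{agrachev} proved that generic equivariant vector fields can steer a system anywhere within a symmetry stratum, and asked what happens in restricted classes such as pair interactions. Theorem~\ref{thm:reach} treats one explicit family of pair interactions, with rotational as well as permutational symmetry. Lie brackets of feature gradients are used in Ref.~\cite{marcotte} to count conservation laws in the training of neural networks. Part of our proof builds local frames from sums over neighbors and falls back on Leech's list when no frame exists. Dym, Amir, Dang and Morris \cite{dym} use the same dichotomy to prove that a message-passing architecture is complete. Their architecture reads off coordinates in each frame, which the power spectrum cannot do, so we have to deduce by other means that these coordinates agree from atom to atom.

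\section{Theory}

\subsection{Features and models}

An environment is an $N\times3$ matrix $X$ whose rows $x_i$ are distinct and have lengths $0<r_i<r_c$. We write $\Omega$ for the set of environments and $\hat x_i=x_i/r_i$. With real spherical harmonics and $l\le\lmax$, the density coefficients and the power spectrum are
\begin{equation}\label{eq:ps}
c_{nlm}=\sum_j R_{nl}(r_j)Y_{lm}(\hat x_j),\qquad
\sum_m c_{nlm}c_{n'lm}=\frac{2l+1}{4\pi}\sum_{i,j}R_{nl}(r_i)R_{n'l}(r_j)P_l(\hat x_i\cdot\hat x_j).
\end{equation}
We say that the radial basis \emph{resolves $N$ distances} if the following holds.
\begin{itemize}
\item[(R)] The $R_{nl}$ are real analytic on $(0,r_c)$. For each $l\le\lmax$, their span contains a function with any prescribed values and first derivatives at any $N$ distinct radii.
\end{itemize}
By Hermite interpolation, (R) holds for the polynomials of degree less than $2N$, and for $R_{nl}=r^{l+2n}$ with $0\le n<2N$. It also holds for a complete radial basis with Gaussian smearing of any width. Indeed, a linear relation among values and derivatives would then give, by analyticity and a Hankel transform, an identity $\sum_a[\alpha_a j_l(k\rho_a)+\beta_a kj_l'(k\rho_a)]=0$ in $k$. The asymptotics for $k\to\infty$ force first $\beta=0$ and then $\alpha=0$.

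Throughout, the features $\xi=(\xi_q)$ are real analytic on $\Omega$ and invariant under $O(3)$ and under permutations of the neighbors. A \emph{model} is an energy $E=\Phi(\xi)$, where $\Phi$ is a smooth function of finitely many features. Its gradient lies in the \emph{force space}
\[
\cF(X)=\operatorname{span}\{\nabla\xi_q(X)\},
\]
whose dimension is the rank of the Jacobian $J(X)$.

\subsection{Symmetric and degenerate singularities}

The stabilizer $H$ of $X$ consists of the pairs $(\gamma,\pi)$, with $\gamma\in O(3)$ and $\pi$ a permutation, such that $\gamma x_i=x_{\pi(i)}$ for all $i$. The maps $\gamma$ form the point group $\Gamma$. The symmetry-preserving displacements form the linear space
\[
V_H=\{v\in\R^{N\times3}:\ \gamma v_i=v_{\pi(i)}\text{ for all }i\text{ and all }(\gamma,\pi)\in H\}.
\]
Let $\Omega_H$ be the set of environments whose stabilizer is exactly $H$. It is the complement of an algebraic set in $V_H\cap\Omega$, because a larger stabilizer requires either a drop in rank or a further permutation that preserves the Gram matrix. We call the connected components of the sets $\Omega_H$ the \emph{strata}. Up to rotations there are finitely many possible $H$.

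A displacement $v$ changes the Gram matrix $G=XX^T$ at the rate
\[
\delta v=vX^T+Xv^T .
\]
If $a=\delta v$, then $\|a\|^2=2\langle aX,v\rangle$. Hence
\begin{equation}\label{eq:inj}
a\mapsto aX\quad\text{is injective on }\im\delta .
\end{equation}
The rows of any $v\in V_H$ lie in the span of the atoms, since $\Gamma$ contains the reflection in each plane that contains all of them. If also $\delta v=0$, then $v$ is an infinitesimal rotation, and its generator can be averaged so as to commute with $\Gamma$. These displacements form a space $Z$ whose dimension is constant on $\Omega_H$.

By invariance, $\cF(X)$ lies in $V_H$ and is orthogonal to $Z$. Therefore
\[
\rank J(X)\le m_H:=\dim V_H-\dim Z=\dim\delta(V_H).
\]
This bound accounts for the zero singular values due to symmetry. We call $X$ a \emph{degenerate singularity} if the inequality is strict.

\subsection{Reachable sets}

A \emph{relaxation} is a solution of $\dot X=-\nabla E$. The \emph{reachable set} $\cR(X)$ consists of the environments obtained from $X$ by finitely many relaxations of finite duration under the models $\pm\xi_q$. The reachable sets partition $\Omega$. By the orbit theorem for analytic vector fields \cite{nagano,sussmann}, each is a connected immersed submanifold, and its tangent space at any point is spanned by the fields $\nabla\xi_q$ and their iterated Lie brackets. No relaxation, under any model, leaves it.

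Gradient flows are invertible and commute with the symmetries, so $\cR(X)$ lies in the stratum of $X$. We say that $X$ is \emph{trapped} if $\cR(X)$ has lower dimension than this stratum.

\subsection{Pedagogical example}

Consider a point $(x,y)$ in the plane, with no physical symmetry, and the two descriptors $(x^2,y)$ and $(x^2,x+y)$. Both are singular exactly on the line $x=0$. For the first, all forces on this line are tangent to it, and the line is a trap. For the second, the gradient of $x+y$ crosses the line, and every point is reachable.

Nevertheless the second descriptor pins equilibria. A model $\Phi(x^2,x+y)$ is stationary when $\partial_2\Phi=0$ and $x\,\partial_1\Phi=0$. So whenever $\partial_1\Phi>0$, all its equilibria lie exactly on the singular line. Loss of rank, trapping and pinning thus have to be examined separately.

\subsection{Shells, rings and patterns}

A \emph{shell} is a maximal set of neighbors at the same distance from the center. For an atom $i$, a shell $S'$ and a number $t$, the set $\{j\in S':\hat x_i\cdot\hat x_j=t\}$ is the \emph{ring} of type $(S',t)$ about $i$. An environment is \emph{equitable} if the size of each ring depends only on its type and on the shell of $i$.

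Two unordered pairs $\{i,j\}$, where $i=j$ is allowed, are in the same \emph{class} if they involve the same shells and have the same inner product. The partition into classes is the \emph{pattern} of $X$. We write $\cA$ for the space of symmetric $N\times N$ matrices that are constant on each class. It contains $G$, the indicator matrix of each class, and in particular the diagonal projector $\Pi_S$ onto each shell $S$. Its elements commute with the permutations that occur in $H$, so $\cA V_H\subseteq V_H$.

\section{Symmetry and reachability for the power spectrum}

\begin{theorem}\label{thm:reach}
Let the features include a power spectrum that satisfies \textup{(R)}. Suppose that every shell of $X$ has at most $\lmax$ atoms, or that $N\le\lmax+1$. Then $\cR(X)$ is open in the stratum of $X$ and contains points that are not degenerate singularities. In particular, if $\lmax\ge N-1$, the reachable sets are exactly the strata.
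\end{theorem}

We first move within $\cR=\cR(X)$ until no coincidence of distances or angles can be broken. We then show that the remaining coincidences force the environment to have enough symmetry to explain all the missing directions.

Classes can only split under a small perturbation. In a small neighborhood of $X$ in $\cR$, choose a point with the largest number of classes, and call it $X$ from now on. The pattern is then constant on a neighborhood $U$ of $X$ in $\cR$. Under either hypothesis of the theorem,
\begin{equation}\label{eq:size}
|S'\setminus\{i\}|\le\lmax\qquad\text{for every shell $S'$ and every atom $i$.}
\end{equation}

\subsection*{Forces at constant pattern}

\begin{lemma}\label{lem:forces}
Every $Y\in U$ is equitable, and $\cA Y\subseteq\cF(Y)$.
\end{lemma}

\begin{proof}
The argument is the same at all points of $U$, so we give it at $X$. Put $t_{ij}=\hat x_i\cdot\hat x_j$ and consider $F=\sum_{i,j}\alpha(r_i)\beta(r_j)g(t_{ij})$, where $\alpha,\beta$ are smooth and $g$ is a polynomial of degree at most $\lmax$. Expanding $g$ in Legendre polynomials and applying (R) for each $l$ shows that $\nabla F(X)\in\cF(X)$. Explicitly,
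\begin{align*}
\nabla_iF={}&\sum_j\bigl[\alpha'(r_i)\beta(r_j)+\beta'(r_i)\alpha(r_j)\bigr]g(t_{ij})\,\hat x_i\\
&+\frac1{r_i}\sum_j\bigl[\alpha(r_i)\beta(r_j)+\beta(r_i)\alpha(r_j)\bigr]g'(t_{ij})\,(\hat x_j-t_{ij}\hat x_i).
\end{align*}
Fix shells $S,S'$, possibly equal. First take $\alpha'=1$ on $S$ and $\beta=1$ on $S'$, with all other values and first derivatives at the shell radii equal to zero. The gradient moves each $i\in S$ radially at the rate $\sum_{j\in S'}g(t_{ij})$ and fixes the other atoms. With $g=1$ we obtain $\Pi_SX\in\cF(X)$. For any $g$ the gradient is tangent to $U$, so it cannot split $S$, and the rate is independent of $i\in S$. Thus the multisets $\{t_{ij}:j\in S'\setminus\{i\}\}$, $i\in S$, have the same power sums up to order $\lmax$. By \eqref{eq:size} and Newton's identities they coincide, and $X$ is equitable.

These multisets contain at most $\lmax$ distinct values. We can therefore choose $g'$ equal to one at a given value and zero at the others. Now take $\alpha=1$ on $S$ and $\beta=1$ on $S'$, again with all other values and derivatives zero. Because $X$ is equitable, $\nabla F$ is a nonzero multiple of $aX$ plus a combination of $\Pi_SX$ and $\Pi_{S'}X$, where $a$ is the indicator matrix of the chosen class. Such matrices and the $\Pi_S$ span $\cA$.
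\end{proof}

\subsection*{A linear space of reachable displacements}

A \emph{Jordan algebra} of real symmetric matrices is a linear space closed under $(a,b)\mapsto ab+ba$. We use the following classification \cite{jnw,jensen}. A Jordan algebra that contains the identity is a direct sum of simple ones, which act on mutually orthogonal subspaces. In a suitable orthonormal basis, each simple summand is of one of two kinds:
\begin{itemize}
\item all Hermitian $n\times n$ matrices over $\mathbb{F}=\R$, $\C$ or the quaternions, acting identically on $m$ copies of $\mathbb{F}^n$, with $n\ge2$ unless $\mathbb{F}=\R$;
\item the span of the identity and at least four anticommuting symmetric involutions, acting on a space whose dimension is a multiple of eight.
\end{itemize}
The smallest real rank of a nonzero element is $m\dim_\R\mathbb{F}$ in the first case, and half the dimension of the space in the second.

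\begin{lemma}\label{lem:linear}
The tangent space $T_X\cR$ contains a linear space $V$ such that
\begin{equation}\label{eq:V}
X\in V\subseteq V_H,\qquad \cA V\subseteq V,\qquad vv^T\in\cA\quad\text{for all }v\in V.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cG\subseteq\cA$ be the span of the Gram matrices $YY^T$ with $Y\in U$. By Lemma~\ref{lem:forces}, the linear fields $Y\mapsto aY$ with $a\in\cA$ are tangent to $U$. Differentiating $YY^T$ along them gives
\begin{equation}\label{eq:ideal}
ab+ba\in\cG\qquad(a\in\cA,\ b\in\cG).
\end{equation}
In particular $\cG$ is a Jordan algebra. Let $W$ be the sum of the ranges of its elements and $e$ the orthogonal projector onto $W$. A finite sum of Gram matrices has range $W$, and $e$ is a polynomial without constant term in that sum, so $e\in\cG$. For $a\in\cA$, the range of $ae+ea$ lies in $W$ by \eqref{eq:ideal}. It follows that $a$ commutes with $e$ and that $ae\in\cG$. Thus $\cA$ preserves $W$ and acts on it as $\cG$.

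Decompose $\cG$, acting on $W$, into simple summands. Since $\cG$ is spanned by matrices of rank at most three, each summand has a nonzero element of rank at most three. This leaves only $\mathbb{F}=\R$, or $\mathbb{F}=\C$ with $m=1$ and $n\ge2$. The associative algebra $\cB$ generated by $\cG$ is therefore a direct sum of full matrix algebras over $\R$ or $\C$, and its symmetric elements are exactly those of $\cG$.

The columns of $X$ lie in $W$. Put $V=\cB X$. The first two properties in \eqref{eq:V} hold because $\cA$ acts on $W$ as $\cG$ and preserves $V_H$. For the third, $(bX)(bX)^T=bGb^T$ is a symmetric element of $\cB$ whenever $b\in\cB$, so it lies in $\cG\subseteq\cA$.

It remains to show that $V$ is tangent to $\cR$. Brackets of fields tangent to $U$ are tangent to $U$, so $T_X\cR$ contains $bX$ for each $b$ in the Lie algebra generated by $\cG$. For a real summand, this Lie algebra contains the full matrix algebra. For a complex summand it contains all traceless complex matrices. In that case the corresponding block of $G$ has real rank at most three, hence complex rank at most one, and so the components of the columns of $X$ lie in one complex line. Since $n\ge2$, any complex matrix agrees on that line with a traceless one. Hence $\cB X\subseteq T_X\cR$.
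\end{proof}

Our aim is now to prove $V=V_H$. Since $\Pi_S\in\cA$, the space $V$ is the direct sum of the spaces $V_S=\Pi_SV$. For $v\in V_S$, the length $|v_i|$ is the same for all $i\in S$, by \eqref{eq:V}. We take this length as the norm on $V_S$. The evaluation maps
\[
\iota_i:V_S\to\R^3,\qquad \iota_iv=v_i\qquad(i\in S),
\]
are then isometric embeddings, and $x_i=\iota_i(\Pi_SX)$. In particular $1\le\dim V_S\le3$.

Let $\Gamma_i\subseteq\Gamma$ be the stabilizer of $x_i$, and let $L_i\subseteq\R^3$ be its space of fixed vectors. It suffices to prove that
\begin{equation}\label{eq:goal}
\Gamma\text{ is transitive on each shell, and }L_i\subseteq\im\iota_i\text{ for every atom }i.
\end{equation}
Indeed, if $w\in V_H$ and $i\in S$, then $w_i\in L_i$, so $w_i=v_i$ for some $v\in V_S$. Both displacements are symmetric, so by transitivity they agree on all of $S$. Hence $w\in V$.

\subsection*{Structures with a flexible shell}

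\begin{lemma}\label{lem:flexible}
If $\dim V_S\ge2$ for some shell $S$, then \eqref{eq:goal} holds.
\end{lemma}

\begin{proof}
For $i\in S$, let $n_i$ be a unit normal to the plane $\im\iota_i$. If $\dim V_S=3$, omit $n_i$ and put $\zeta_{ij}=0$ in what follows. For an atom $j$ in any shell $S'$, write
\begin{equation}\label{eq:frame}
\iota_j=\iota_iB_{ij}+n_i\zeta_{ij}^T,\qquad B_{ij}=\iota_i^T\iota_j,\qquad \zeta_{ij}\zeta_{ij}^T=I-B_{ij}^TB_{ij}.
\end{equation}
For fixed $i$, the pair $(B_{ij},\zeta_{ij})$ determines $\iota_j$ and hence $x_j$. Distinct atoms of $S'$ therefore have distinct pairs.

Fix a type of nonempty ring in $S'$. Since $\cA V\subseteq V$, summation over rings of this type defines a linear map $M:V_{S'}\to V_S$, that is, $\sum_j\iota_j=\iota_iM$ with $j$ running over the ring about $i$. Thus
\begin{equation}\label{eq:sums}
\sum_jB_{ij}=M,\qquad\sum_j\zeta_{ij}=0,
\end{equation}
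where neither $M$ nor the size of the ring depends on $i\in S$. We claim that \emph{the set of pairs $(B_{ij},\zeta_{ij})$ in the ring is independent of $i\in S$ and is invariant under $\zeta\mapsto-\zeta$.}

Suppose first that $S'\ne S$. Applying \eqref{eq:V} to $v+w$, with $v\in V_S$ and $w\in V_{S'}$, shows that $B_{ij}$ is a fixed matrix $B$. By \eqref{eq:frame}, $\zeta_{ij}$ is fixed up to sign. By \eqref{eq:sums}, the ring consists either of the single pair $(B,0)$ or of the two pairs $(B,\pm\zeta)$. This proves the claim for $S'\neq S$.

Now let $S'=S$. Then \eqref{eq:V} fixes only the symmetric part $A$ of $B_{ij}=A+K$. However, the antisymmetric part $K$ is determined up to sign:
\begin{itemize}
\item If $\dim V_S=3$, then $B_{ij}$ is orthogonal, so $K^2=A^2-I$. An antisymmetric $3\times3$ matrix is determined up to sign by its square.
\item If $\dim V_S=2$, the planes $\im\iota_i$ and $\im\iota_j$ share a line, so the largest singular value of $B_{ij}$ is one. If $A$ has eigenvalues $s\pm\rho$ with $\rho\ge0$ and $K$ has off-diagonal entries $\pm\kappa$, that singular value is $\sqrt{s^2+\kappa^2}+\rho$. This determines $|\kappa|$.
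\end{itemize}
So $B_{ij}\in\{B,B^T\}$ for a fixed $B$. If $B=B^T$ we conclude as for $S'\ne S$. Otherwise, $M$ and the size of the ring determine how often each of $B$ and $B^T$ occurs. The associated vectors $\pm\zeta$ and $\pm\zeta'$ satisfy $\zeta\zeta^T=I-B^TB$ and $\zeta'\zeta'^T=I-BB^T$, so they have equal length. If they vanish, the claim follows.

If they do not vanish, then $\dim V_S=2$ and $\zeta'\ne\pm\zeta$. For otherwise $B$ would be a normal $2\times2$ matrix that is not symmetric, hence a multiple of a rotation; with largest singular value one it would be orthogonal, and $\zeta$ would vanish. So $\zeta$ and $\zeta'$ are linearly independent. The second sum in \eqref{eq:sums} then forces the two pairs $(B,\pm\zeta)$ to occur together or not at all, and likewise the pairs $(B^T,\pm\zeta')$. This completes the proof of the claim.

By the claim and \eqref{eq:frame}, any $\gamma\in O(3)$ with $\gamma\iota_i=\iota_{i'}$, where $i,i'\in S$, maps every ring about $i$ onto the ring of the same type about $i'$. Hence $\gamma\in\Gamma$, and $\Gamma$ is transitive on $S$. If $\dim V_S=2$, the case $i'=i$ shows that $\Gamma_i$ contains the reflection in $\im\iota_i$. So $L_i\subseteq\im\iota_i$ for $i\in S$.

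Finally consider a shell $S'\ne S$. Each of its rings about $i\in S$ is a single atom, or two atoms exchanged by the reflection just found. Thus $\Gamma$ is transitive on each class of pairs between $S$ and $S'$. Since $X$ is equitable, $\Gamma$ is transitive on $S'$. Moreover, for $j\in S'$, each ring of $S$ about $j$ is a single orbit of $\Gamma_j$.

For $v\in V_S$, the sum of $v_i$ over such a ring lies in $\im\iota_j$, because $\cA V\subseteq V$. It is a positive multiple of the orthogonal projection of any one of these $v_i$ onto $L_j$. So $\im\iota_j$ contains $x_j$ and the projection onto $L_j$ of the $\Gamma$-invariant space $Q=\sum_{i\in S}\im\iota_i$. That projection is $Q\cap L_j$. If $Q=\R^3$ we are done. Otherwise $Q$ is a plane whose reflection belongs to $\Gamma$. Then $L_j\subseteq Q$ if $x_j\in Q$, and $L_j=(Q\cap L_j)+\R x_j$ if $x_j\notin Q$. In both cases $L_j\subseteq\im\iota_j$.
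\end{proof}

\subsection*{Structures with only rigid shells}

A finite subset of the sphere is \emph{balanced} if, about each of its points $u$, every ring sums to a multiple of $u$. Leech's theorem \cite{leech} (see also \cite{ceks,dym}) states that a nonempty balanced set is one of the following:
\begin{itemize}
\item a point, an antipodal pair, or a regular polygon on a great circle;
\item a regular polygon on a great circle together with both poles;
\item a union of some of the three sets of vertices, edge midpoints and face centers of a Platonic solid, projected onto the sphere.
\end{itemize}

\begin{lemma}\label{lem:rigid}
If $\dim V_S=1$ for every shell $S$, then \eqref{eq:goal} holds.
\end{lemma}

\begin{proof}
Here $\im\iota_i=\R x_i$, so every ring about $i$ sums to a multiple of $x_i$. Replace each shell by its set of directions. Since $X$ is equitable, two such sets are equal or disjoint, and we keep one copy of each. We must find a group that has each set as an orbit, and in which the stabilizer of each point fixes only the line through that point.

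Each set is balanced, and all its points have the same ring sizes. A polygon with poles satisfies the latter condition only if it is a square or an octahedron. Among the unions of two or three of the Platonic sets, only the cube (two tetrahedra) satisfies it. In the others, the shortest distance joins points on rotation axes of two different orders, and these orders are the numbers of neighbors at that distance. So a set that spans $\R^3$ is a Platonic solid, a cuboctahedron or an icosidodecahedron.

\emph{Some set $S$ spans $\R^3$.} Choose $S$ to be a tetrahedron if one is present. Let $y$ belong to another set $S'$. The ring of $S$ nearest to $y$ is the vertex set of a face of the convex hull of $S$, and its centroid points along $y$. Since $y\notin S$, it follows that $y$ is the direction of an edge midpoint or of the center of a two-dimensional face. For the cuboctahedron and the icosidodecahedron an edge midpoint is impossible, because the opposite vertex of the adjacent triangle would form a ring by itself. The size of the nearest ring is constant on $S'$, so $S'$ lies in a single orbit $T$ of such midpoints or centers under the symmetry group of $S$.

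The points of $T$ nearest to a vertex $u\in S$ form a regular $p$-gon about $u$. Here $p\in\{2,3,5\}$, except that $p=4$ when $S$ is an octahedron. The set $S'$ meets one of these polygons, and therefore meets each of them in the same number of points. For prime $p$, no proper nonempty subset of the polygon sums to a multiple of $u$, so $S'=T$.

For the octahedron $\{\pm e_1,\pm e_2,\pm e_3\}$, the only alternative to $S'=T$ is that $S'$ meets each square in exactly one diagonal. If $T$ is the cube, this makes $S'$ a tetrahedron, contrary to the choice of $S$. If $T$ is the cuboctahedron, we may suppose that the diagonal about $e_3$ has directions $e_3\pm e_1$. The diagonal about $e_1$ then has directions $e_1\pm e_3$. So neither $e_2+e_3$ nor $e_2+e_1$ is a direction in $S'$, and no diagonal about $e_2$ is available. Thus $S'=T$ in all cases. All points of $S$ and $T$ lie on rotation axes of $S$, so the symmetry group of $S$ has the required properties.

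\emph{No set spans $\R^3$, and some $S$ is a regular $n$-gon with $n\ge3$.} The nearest-ring argument shows that any other set lies in the pair of poles or in the set of edge midpoints. The argument with $p=2$ shows that it is the whole of that set. The group $D_{nh}$ has the required properties.

\emph{Every set is a point or an antipodal pair.} If $u$ and $y$ are not collinear, then $y$ cannot form a ring about $u$ by itself. So its set is $\{\pm y\}$, and $y\perp u$. Hence the sets are two or three mutually orthogonal antipodal pairs, or they all lie on one line. We take $D_{2h}$ in the first case, and $D_{\infty h}$ or $C_{\infty v}$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
Lemmas~\ref{lem:flexible} and \ref{lem:rigid} give $V=V_H$. By Lemma~\ref{lem:linear}, the manifold $\cR$ has the dimension of the stratum, so it is open in it. Polarizing \eqref{eq:V} gives $\delta(V_H)\subseteq\cA$. Lemma~\ref{lem:forces} and \eqref{eq:inj} then yield $\rank J\ge m_H$ at the chosen point, which is therefore not a degenerate singularity. If $\lmax\ge N-1$, the reachable sets partition each stratum into open sets, and a stratum is connected.
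\end{proof}

The dimension of space matters here. Ref.~\cite{ceks} constructs a balanced set of $25$ points in $\R^{12}$ that has constant ring sizes and no symmetry. Every invariant sum over pairs has gradient proportional to $X$ at this configuration, so such forces can only rescale it.

\section{Trajectories and equilibria of a single model}

Theorem~\ref{thm:reach} allows the model to change along the way. We now fix one model, and assume that the number $d$ of features is finite.

\subsection*{Trajectories}

\begin{theorem}\label{thm:single}
Let the features include a power spectrum that satisfies \textup{(R)} with $\lmax\ge N-1$, and let $D\ge6N+1$. For Lebesgue-almost every polynomial $\Phi$ of degree at most $D$, the model $E=\Phi(\xi)$ has the following property. Every nonconstant solution in $\Omega$ of $\dot X=-\nabla E$, or of $\ddot X=-\nabla E$ with $\dot X(0)=0$, is at a degenerate singularity only for a discrete set of times.
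\end{theorem}

\begin{proof}
Let $s\in\{1,2\}$ be the order of the equation and $H$ the stabilizer of $X(0)$. The trajectory is analytic and stays in $V_H$, so it lies in $\Omega_H$ outside a discrete set of times. The energy $E$ is not constant along it, so also $\dot\xi\ne0$ outside a discrete set of times. Let $h$ be the sum of the squares of the $m_H\times m_H$ minors of $J$. If the degenerate times accumulate, then $h$ vanishes along the trajectory. We obtain an arc in $\Omega_H$ on which $h=0$ and $\dot\xi\ne0$.

At every point of $\Omega_H$, some iterated derivative of $h$ along the fields $\nabla\xi_q$ is nonzero, where $h$ itself counts as a derivative of order zero. Otherwise, by analyticity, $h$ would vanish on a whole reachable set, contradicting Theorem~\ref{thm:reach}. Choose a point of the arc where the order $k\ge1$ of the first nonzero derivative is smallest. Some iterated derivative $f$ of order $k-1$ then vanishes on the whole arc, while at the chosen point $df$ is nonzero on $\cF$. Up to rotations, there are countably many possibilities for $(H,f)$. It suffices to show that each of them arises only for a null set of $\Phi$.

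Let $z$ be the state at the chosen point: the position in $\Omega_H$, together with the velocity in $V_H$ if $s=2$. It has at most $6N$ coordinates. Take this point as the origin of time. On the open set of $(z,\Phi)$ where $\dot\xi\ne0$ and $df|_{\cF}\ne0$, define
\[
\Psi_m(z,\Phi)=\frac{d^{m+s}}{dt^{m+s}}f(X(t))\Big|_{t=0},\qquad m=0,\dots,6N.
\]
We show that $\Psi=(\Psi_m)$ is a submersion. Put $\eta=\dot\xi(0)$ and $\Delta=\xi-\xi(X(0))$. Perturb $\Phi$ in the direction of the polynomial $(\eta\cdot\Delta)^m(\theta\cdot\Delta)$, where $\theta\in\R^d$. Along the trajectory, its gradient with respect to $\xi$ is
\[
t^m|\eta|^{2m-2}\bigl(|\eta|^2\theta+m(\theta\cdot\eta)\eta\bigr)+O(t^{m+1}).
\]
The leading coefficient is an invertible linear function of $\theta$. So the variation of $\nabla E$ can be made $t^mw+O(t^{m+1})$ for any $w\in\cF(X(0))$, and we choose $w$ with $df(w)\ne0$. The linearized equation of motion, with zero initial data, gives the variation
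\[
-\frac{m!}{(m+s)!}\,t^{m+s}w+O(t^{m+s+1})
\]
of $X(t)$. This changes $\Psi_m$ to first order and leaves $\Psi_0,\dots,\Psi_{m-1}$ unchanged. Hence $\Psi$ is a submersion, and its zero set has codimension $6N+1$. That set has lower dimension than the space of polynomials, and so its projection to this space is null.
\end{proof}

\subsection*{Equilibria of power-spectrum models}

The restriction to nonconstant trajectories cannot be dropped. Consider a distorted octahedral environment $X_0$ with neighbors $\pm a,\pm b,\pm c$. Let $a,b,c$ be linearly independent and of different lengths, with
\[
a\cdot b=0,\qquad a\cdot c\ne0,\qquad b\cdot c\ne0 .
\]
Its point group is $\{\pm I\}$. No symmetry protects the right angle: the invariant $(a\cdot b)(b\cdot c)(c\cdot a)$ changes to first order when the angle is opened.

\begin{proposition}\label{prop:pin}
There is a linear power-spectrum model $E_0$, in a polynomial radial basis, with the following property. Every power-spectrum model that is sufficiently $C^2$-close to $E_0$ near $X_0$ has a nearby local minimum, nondegenerate up to rotations, which is centrosymmetric and has $a\cdot b=0$ exactly. This minimum is a degenerate singularity.
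\end{proposition}

\begin{proof}
Let $G^0$ be the Gram matrix of $X_0$. Choose a polynomial $f(s,s',t)$ that agrees to second order with $(t-G^0_{ij})^2$ at each point $(G^0_{ii},G^0_{jj},G^0_{ij})$. Then
\[
E_0=\sum_{i,j}f(G_{ii},G_{jj},G_{ij})=\|G-G^0\|^2+O(\|G-G^0\|^3)
\]
is a combination of the features \eqref{eq:ps} with $R_{nl}=r^{l+2n}$. It has a nondegenerate minimum at $G^0$ on the manifold of Gram matrices of rank three. A nearby model $E$ has a unique nearby critical point on this manifold, again a nondegenerate minimum. The same holds for the restriction of $E$ to the centrosymmetric structures with $a\cdot b=0$. It suffices to show that this restricted minimum is a critical point without the restriction.

Use the six inner products of $a,b,c$ as coordinates on the centrosymmetric structures. The four pairs formed from $\pm a$ and $\pm b$ have inner products $t,t,-t,-t$, where $t=a\cdot b$. So every power-spectrum feature is even in $t$, and $\partial_t\xi=0$ at $t=0$. The restricted minimum is thus a degenerate singularity, and it is critical within $V_H$. Since $\nabla E\in V_H$, it is critical in $\Omega$.
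\end{proof}

\subsection*{Equilibria of bispectrum models}

We say that the features include a \emph{converged bispectrum} if the following holds.
\begin{itemize}
\item[(B)] At each $X\in\Omega$, the space $\cF(X)$ contains the gradient of every sum $\sum_{i,j,k}f(x_i,x_j,x_k)$ in which $f$ is a smooth function of the six inner products.
\end{itemize}
Finitely many features suffice. The gradient involves only first derivatives of $f$ at no more than $N^3$ points, so by Hermite interpolation one can take the polynomials $f$ of degree less than $2N^3$. The resulting sums are combinations of bispectrum components in a polynomial radial basis.

\begin{theorem}\label{thm:nopin}
Assume \textup{(B)}, and let $\Phi$ be any smooth function. For Lebesgue-almost every $\theta\in\R^d$, the model $E=\Phi(\xi)+\theta\cdot\xi$ has no critical point at a degenerate singularity.
\end{theorem}

\begin{proof}
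Divide the degenerate singularities according to their stabilizer $H$, their pattern and the rank $r$ of $J$. Each part is semianalytic. Repeatedly removing the regular points of top dimension \cite{bierstone} decomposes it into submanifolds $M$ of pure dimension. These are invariant under the rotations that commute with $\Gamma$, so $Z\subseteq T_XM$. Up to rotations there are finitely many such $M$, and we treat one of them.

The pairs $(X,\theta)$ with $X\in M$ and $\nabla E(X)=0$ form an affine bundle over $M$. Its fibers have dimension $d-r$ and are unchanged by rotations of $X$. The projection to $\theta$ thus has rank at most $\dim M-\dim Z+d-r$. By Sard's theorem its image is null unless
\begin{equation}\label{eq:pinned}
r\le\dim M-\dim Z .
\end{equation}
We show that \eqref{eq:pinned} would make $M$ a trap.

Fix $X\in M$ and $a\in\cA$. There is a smooth function of $(G_{ii},G_{jj},G_{ij})$ that is identically $a_{ij}$ near the value of this triple at $X$, for all $i,j$. Hence $\tr(aG)$ and $\tr(aG^2)$ agree near $X$ with sums of the kind in (B). Taking gradients,
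\begin{equation}\label{eq:two}
aX\in\cF(X),\qquad(aG+Ga)X\in\cF(X).
\end{equation}
Put $\cU=\delta(T_XM)$. This space lies in $\cA$, because the pattern is constant on $M$, and it has dimension $\dim M-\dim Z$. By \eqref{eq:inj}, \eqref{eq:pinned} and the first part of \eqref{eq:two}, we have $\cF(X)=\cU X$ and $r=\dim\cU$.

Let $a\in\cU$. By the second part of \eqref{eq:two}, $(aG+Ga)X=uX$ for some $u\in\cU$. Since $aG+Ga=\delta(aX)$, \eqref{eq:inj} gives $\delta(aX)=u$. As $aX\in V_H$, it follows that $aX\in T_XM+Z=T_XM$. Thus $\cF(X)\subseteq T_XM$ at every point of $M$.

By (B), $\cF$ contains the gradients of the power spectrum with $R_{nl}=r^{l+2n}$, $n<2N$ and $\lmax=N-1$. These fields are tangent to $M$, and so are their brackets. Theorem~\ref{thm:reach} now gives $T_XM=V_H$. But then $r=\dim\cU=m_H$, contrary to the assumption that $M$ consists of degenerate singularities.
\end{proof}

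\section{Finite basis set}

The condition on $\lmax$ in Theorem~\ref{thm:reach} is needed. Domina and Ceriotti \cite{domina} observed that coaxial regular polygons can be twisted against each other without changing the features of a truncated basis. The same cancellation produces traps.

\begin{proposition}\label{prop:trap}
Let $q,q'>\lmax$, with $q,q'\ge2$. Let the features be any smooth $O(3)$-invariant functions of the $c_{nlm}$ with $l\le\lmax$, in any radial basis. Then there is a trapped environment with two shells, of $q$ and $q'$ atoms. If $q$ and $q'$ are coprime, it has no symmetry.
\end{proposition}

\begin{proof}
Place a regular $q$-gon and a regular $q'$-gon around the $z$ axis, off the equatorial plane and at different distances from the center. Twist them so that they share no mirror plane. The point group is cyclic of order $\gcd(q,q')$ and acts freely on the atoms. The stratum therefore has dimension $3(q+q')/\gcd(q,q')\ge6$.

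Varying the radii and heights of the polygons at fixed azimuths gives a four-dimensional linear space $T$. On $T\cap\Omega$ all coefficients $c_{nlm}$ with $m\ne0$ vanish, because $|m|\le\lmax<q,q'$. The coefficient vector is thus invariant under rotations about the axis, and so is the gradient, at that vector, of any invariant function of the coefficients. By the chain rule, the force on atom $i$ is $-\nabla u(x_i)$ for an axially symmetric function $u$. Such forces lie in $T$. Hence the reachable set is contained in $T$.
\end{proof}

Taking $q=q'=\lmax+1$ shows that the bound on the size of a shell in Theorem~\ref{thm:reach} is sharp for every $\lmax\ge1$, whatever the correlation order. In terms of the total number of neighbors, a power spectrum that satisfies (R) with $\lmax\ge1$ has no traps for $N\le\lmax+1$, and has traps for all $N\ge2\lmax+2$. We have not determined the threshold within this range.

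\section{Conclusions}

With sufficient radial resolution and $\lmax\ge N-1$, the power spectrum imposes no conservation law on the relaxation of an environment other than its symmetry. A symmetry-preserving deformation that is hidden at a degenerate singularity can always be produced by combining visible ones. Traps do arise from truncating the angular basis, and the examples we give survive any increase of the correlation order.

For equilibria the correlation order does matter. An open set of power-spectrum models has a minimum held at a degenerate singularity, so a small change of the model does not remove the artifact. The converged bispectrum still has degenerate singularities \cite{source}, but for almost every model its Jacobian has, at every equilibrium, the full rank that symmetry permits.

Our results are qualitative and concern a single environment with a fixed center. They do not bound how quickly a trajectory leaves a singularity, and they do not treat sums of site energies over a whole structure. It would be natural to ask next whether ordinary pair potentials already make every stratum of a free molecule reachable.

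\begin{thebibliography}{99}
\bibitem{musil} F. Musil, A. Grisafi, A. P. Bart\'ok, C. Ortner, G. Cs\'anyi and M. Ceriotti. Physics-inspired structural representations for molecules and materials. \emph{Chem. Rev.} 121, 9759 (2021).
\bibitem{soap} A. P. Bart\'ok, R. Kondor and G. Cs\'anyi. On representing chemical environments. \emph{Phys. Rev. B} 87, 184115 (2013).
\bibitem{incomplete} S. N. Pozdnyakov, M. J. Willatt, A. P. Bart\'ok, C. Ortner, G. Cs\'anyi and M. Ceriotti. Incompleteness of atomic structure representations. \emph{Phys. Rev. Lett.} 125, 166001 (2020).
\bibitem{source} S. N. Pozdnyakov, L. Zhang, C. Ortner, G. Cs\'anyi and M. Ceriotti. Local invertibility and sensitivity of atomic structure-feature mappings. \emph{Open Res. Europe} 1, 126 (2021); arXiv:2109.11440.
\bibitem{quasi} B. Parsaeifard and S. Goedecker. Manifolds of quasi-constant SOAP and ACSF fingerprints and the resulting failure to machine learn four-body interactions. \emph{J. Chem. Phys.} 156, 034302 (2022).
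\bibitem{domina} M. Domina and M. Ceriotti. Using large language models to probe the limits of atom-centered structural descriptors. arXiv:2607.26984 (2026).
\bibitem{reconstruct} J. Nigam, T. Phung, A. Daigavane, A. Mansouri Tehrani and T. Smidt. Reconstructing local environments from concise atomistic representations. arXiv:2607.20338 (2026).
\bibitem{nigam} J. Nigam, S. N. Pozdnyakov, K. K. Huguenin-Dumittan and M. Ceriotti. Completeness of atomic structure representations. arXiv:2302.14770 (2023).
\bibitem{dym} N. Dym, T. Amir, G. C. Dang and C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384 (2026).
\bibitem{leech} J. Leech. Equilibrium of sets of particles on a sphere. \emph{Math. Gaz.} 41, 81--90 (1957).
\bibitem{ceks} H. Cohn, N. D. Elkies, A. Kumar and A. Sch\"urmann. Point configurations that are asymmetric yet balanced. \emph{Proc. Amer. Math. Soc.} 138, 2863--2872 (2010).
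\bibitem{agrachev} A. Agrachev and C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289 (2024).
\bibitem{marcotte} S. Marcotte, R. Gribonval and G. Peyr\'e. Abide by the law and follow the flow: conservation laws for gradient flows. \emph{Adv. Neural Inf. Process. Syst.} 36 (2023).
\bibitem{nagano} T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. \emph{J. Math. Soc. Japan} 18, 398--404 (1966).
\bibitem{sussmann} H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. \emph{Trans. Amer. Math. Soc.} 180, 171--188 (1973).
\bibitem{jnw} P. Jordan, J. von Neumann and E. Wigner. On an algebraic generalization of the quantum mechanical formalism. \emph{Ann. of Math.} 35, 29--64 (1934).
\bibitem{jensen} S. T. Jensen. Covariance hypotheses which are linear in both the covariance and the inverse covariance. \emph{Ann. Statist.} 16, 302--322 (1988).
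\bibitem{bierstone} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 5--42 (1988).
\end{thebibliography}

\end{document}
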